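\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\intr}{int}

\begin{document}

\title{The gradient complexity of first-order interior-point methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many gradients of a self-concordant barrier are needed to minimize a linear function over a convex body in high dimension. Suppose that the barrier has parameter $\nu$, the body lies between concentric balls of radii $r$ and $R$, and the required accuracy is $\varepsilon R$. With $\rho=R/(r\varepsilon)$, the answer is $\Theta(\sqrt\nu\,\rho)$ for $\nu\le\rho^2$, and $\rho^2$ up to a logarithm for larger $\nu$. The upper bound is attained by a feasible method that takes fixed-length steps along normalized gradients and uses no Hessians, projections or linear solves. The lower bound holds for randomized methods, even with Hessian-vector products and free subspace searches. As an application to semidefinite programming, we show that for the log-determinant barrier the factor $\sqrt\nu$ can be replaced by $\log^2\nu$.
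\end{abstract}

\noindent\textbf{AMS classification:} 65K05; 90C22; 90C25; 90C51; 90C60

\section{Introduction}

In this paper, we ask how fast an interior-point method can be if it never solves a Newton system. We consider
\begin{equation}\tag{LOP}\label{lop}
\text{minimize }\ \ip cx,\qquad\text{subject to }\ x\in\Omega,
\end{equation}
where $|c|=1$ and $\Omega\subset\R^n$ is a compact convex set with
\[
B(0,r)\subset\Omega\subset B(0,R).
\]
Here $|\cdot|$ is the Euclidean norm and $B(x,r)$ is a closed ball. The set is known only through a $\nu$-self-concordant barrier $\Phi$. An \emph{oracle call} at $x$ returns $\Phi(x)$ and $\nabla\Phi(x)$ if $x\in\intr\Omega$, and otherwise reports that $x\notin\intr\Omega$. Let $x^\star$ be a minimizer and $f^\star$ the optimal value. Given $c,\nu,r,R$ and $\varepsilon\in(0,1]$, we seek an \emph{$\varepsilon$-solution}: a point $x\in\Omega$ with $\ip cx-f^\star\le\varepsilon R$. Throughout,
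\[
\rho=\frac{R}{r\varepsilon}.
\]

The gradient descent akin method (GDAM) of Chen, Bletzinger, Gauger and Ye \cite{gdam} is an algorithm of this kind. For \eqref{lop}, it takes steps of fixed length along
\begin{equation}\tag{GDAM}\label{gdam}
\mathbf s_\zeta(x)=-c-\zeta\frac{\nabla\Phi(x)}{|\nabla\Phi(x)|}.
\end{equation}
With momentum added, it solved semidefinite relaxations of localization problems with 10000 sensors, and its iteration counts grew only slowly with the problem size. The theory in \cite{gdam,gdam0} concerns the continuous-time trajectory. It leaves open how many barrier gradients such a method needs, and how this number depends on the barrier. We answer these questions for the class of all first-order interior-point methods.

\subsection{Main contributions}

\begin{itemize}
\item[1.] We give a deterministic method that finds an $\varepsilon$-solution, for every self-concordant barrier and in every dimension, with $O(T(\nu,\rho))$ oracle calls, where
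\[
T(\nu,\rho)=\rho^2\log\Big(1+\frac{\sqrt\nu}{\rho}\Big)\le\sqrt\nu\,\rho
\]
(Theorem \ref{thm:upper}). It needs $O(n)$ memory and $O(n)$ operations per call.
\item[2.] We prove that in high dimension every randomized method needs at least a constant times $\rho\min\{\sqrt\nu,\rho\}$ calls (Theorem \ref{thm:lower}). The bound also covers matrix-free Newton methods. For $\nu\le\rho^2$, the two bounds agree up to an absolute constant.
\item[3.] For the log-determinant barrier of a $\nu\times\nu$ matrix inequality, we show that $O(\rho\log^2(2\nu))$ calls suffice (Theorem \ref{thm:sdp}). Thus the factor $\sqrt\nu$ is unavoidable under self-concordance alone, but avoidable for the standard barriers of linear and semidefinite programming.
\end{itemize}

\subsection{Organization of paper}

Section \ref{sec:related} reviews related works. We derive the method in section \ref{sec:derive} and explain it informally in section \ref{sec:intuition}. The upper and lower bounds are proved in sections \ref{sec:upper} and \ref{sec:lower}. Section \ref{sec:sdp} treats semidefinite programming, and section \ref{sec:discussion} is a discussion. Two technical lemmas are proved in the appendices.

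\section{Related works}\label{sec:related}

\subsection{Interior-point methods}

Path-following methods solve \eqref{lop} with $O(\sqrt\nu\log(2\nu\rho))$ Newton steps \cite{nn}. On the relevant part of the central path, the condition number of the Hessian is $O(\nu^2\rho^2)$. The usual estimate for conjugate gradients therefore gives $\nu^{3/2}\rho$ Hessian-vector products in total, up to logarithms.

The closest work in our oracle model is due to Vladu \cite{vladu}. His quasi-Newton method needs $\tilde O(\sqrt{n\nu}\log(1/\varepsilon))$ gradients of a \emph{strongly} self-concordant barrier and maintains an $n\times n$ preconditioner. We treat general barriers in the complementary regime, where the bound may not depend on $n$. Other first-order barrier methods use more than gradients, such as the proximal map of the barrier \cite{abip} or its Hessian \cite{hba}.

\subsection{First-order methods for conic optimization}

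Renegar's radial subgradient method \cite{renegar1} needs $O(\rho^2)$ iterations on a general convex body. Faster rates are known for smooth or strongly convex sets \cite{liu}. For hyperbolic programs, Renegar \cite{renegar2} extends Nesterov's smoothing \cite{smoothing} and obtains $O(\rho\sqrt{\log\nu})$ iterations, each of which uses the eigenvalues of the iterate. The ratio of diameter to inner radius of a sublevel set, which is the meaning of $\rho$, also governs restarted primal-dual methods that project onto the cone \cite{xiong}.

\subsection{Acceleration without a Lipschitz gradient}

Our method couples two sequences by a line search, as in the accelerated method of \cite{agmsdr}, which goes back to Nemirovski. Vankov et al.\ \cite{vankov} analyze that method when the Hessian is bounded by an affine function of the gradient norm, and Li et al.\ \cite{li} obtain acceleration under subquadratic growth. The Hessian of a barrier grows like the square of the gradient norm, so these results do not apply.

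\subsection{Lower bounds}

We use the resisting oracle of Nemirovski and Yudin \cite{ny}, in the language of zero-chains \cite{cdhs}. The difficulty is to find a zero-chain that is self-concordant and has the right geometry. To pass to randomized methods, we hide the chain in Gaussian noise, an idea used for eigenvector problems by Simchowitz, El Alaoui and Recht \cite{simchowitz}.

\section{Deriving the search direction and the stepsizes}\label{sec:derive}

\subsection{Assumptions and basic results}

Write $\|h\|_x=\ip{\nabla^2\Phi(x)h}{h}^{1/2}$. The barrier $\Phi$ is convex and $C^3$ on $\intr\Omega$, tends to infinity at the boundary, and satisfies
\[
|D^3\Phi(x)[h,h,h]|\le2\|h\|_x^3,\qquad \ip{\nabla\Phi(x)}h^2\le\nu\|h\|_x^2 .
\]
Its Hessian is positive definite, and $\nu\ge1$. For $t\ge0$, let
\[
F_t(x)=t(\ip cx-f^\star)+\Phi(x),
\]
with value $+\infty$ outside $\intr\Omega$, and let $x(t)$ be its minimizer. The unknown constant $f^\star$ does not affect any algorithm below.

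We use the following standard facts \cite[Chapter 4]{nesterov}. Let $x\in\intr\Omega$, $z\in\Omega$, $\lambda=\|h\|_x$ and $\phi(\theta)=F_t(x+\theta h)$ for $\theta\ge0$.
\begin{itemize}
\item[(S1)] If $\phi(\theta)<\infty$, then
\[
\sqrt{\phi''(\theta)}\ge\frac{\lambda}{1+\theta\lambda},\qquad
\phi'(\theta)-\phi'(0)\ge\frac{\theta\lambda^2}{1+\theta\lambda},
\]
and $\phi(\theta)-\phi(0)-\theta\phi'(0)\ge\theta\lambda-\log(1+\theta\lambda)$.
\item[(S2)] If $\theta\lambda<1$, then $\phi(\theta)<\infty$ and $\phi'(\theta)-\phi'(0)\le\theta\lambda^2/(1-\theta\lambda)$. If $\theta\lambda\le1/2$, then $\phi(\theta)\le\phi(0)+\theta\phi'(0)+\theta^2\lambda^2$.
\item[(S3)] $\ip{\nabla\Phi(x)}{z-x}\le\nu$. In particular, $t(\ip c{x(t)}-f^\star)\le\nu$.
\item[(S4)] $\Phi((x+z)/2)\le\Phi(x)+\nu\log2$.
\end{itemize}

\subsection{A bound on the curvature}

The next lemma is a variant of the classical comparison between $\Omega$ and a Dikin ellipsoid. Its right-hand side contains an inner product with the gradient, and not the gradient norm.

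\begin{lemma}\label{lem:curv}
If $B(u,\delta)\subset\Omega$, then for all $y\in\intr\Omega$ and $h\in\R^n$,
\[
\delta\|h\|_y\le\big(4\nu+\ip{\nabla\Phi(y)}{y-u}\big)|h|.
\]
\end{lemma}
\begin{proof}
Let $z\in\Omega$, $\lambda=\|z-y\|_y$ and $\phi(\theta)=\Phi(y+\theta(z-y))$. By (S3), $\phi'(1/2)\le2\nu$. By (S1), $\phi'(1/2)-\phi'(0)\ge\lambda^2/(2+\lambda)\ge\lambda-2$. Hence
\[
\|z-y\|_y\le4\nu+\ip{\nabla\Phi(y)}{y-z}.
\]
For $|h|=1$, add these inequalities for $z=u+\delta h$ and $z=u-\delta h$. The terms in $h$ cancel on the right. The left side is at least $2\delta\|h\|_y$ by the triangle inequality.
\end{proof}

\subsection{The centering algorithm}

We need a line search whose cost is controlled by its gain. The following lemma is proved in Appendix \ref{app:ls}.

\begin{lemma}\label{lem:ls}
Let $x\in\intr\Omega$, $v\in\R^n$, $\gamma\in(0,1]$ and $\Gamma=F_t(x)-\min_{[x,v]}F_t$. With $O(\log(2+\Gamma/\gamma))$ oracle calls, and without knowing $\Gamma$, one can find $y\in[x,v]$ such that
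\begin{equation}\label{eq:ls}
F_t(y)\le F_t(x)-\Gamma+\gamma/4,\qquad\ip{\nabla F_t(y)}{v-y}\ge0.
\end{equation}
\end{lemma}

\medskip
\noindent\textbf{Algorithm 1:} $\textsc{Center}(t,x_0,v_0,D,\delta)$.
\begin{itemize}
\item[1.] Set $\tau=D/\delta$ and
\[
\beta=\frac\delta2\max\Big\{1,\frac{\tau}{\sqrt\nu}\Big\}^{1/2},\qquad
\gamma=\frac{\delta^2}{8\beta^2},\qquad
N=\big\lceil300\,\tau\min\{\sqrt\nu,\tau\}\big\rceil .
\]
\item[2.] For $k=0,\dots,N-1$:
\begin{itemize}
\item[(a)] Find $y_k\in[x_k,v_k]$ by Lemma \ref{lem:ls}, and set $g_k=\nabla F_t(y_k)$. If $g_k=0$, return $y_k$.
\item[(b)] Set $v_{k+1}=v_k-\beta g_k/|g_k|$.
\item[(c)] Let $x_{k+1}$ be the point with the least value of $F_t$ among $x_k$, $y_k$ and $y_k-\gamma g_k/|g_k|^2$.
\end{itemize}
\item[3.] Return $x_N$.
\end{itemize}

The points $x_k$ and $y_k$ are strictly feasible, while $v_k$ need not be. For $t>0$, step (b) is a fixed-length step along \eqref{gdam} with the variable weight $\zeta=|\nabla\Phi(y_k)|/t$. Step (c) tries a step of Polyak type.

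\section{An illustrative example and intuition}\label{sec:intuition}

Consider the barrier $\Phi(x)=-\log(ax_1-x_2)-\log(ax_1+x_2)$ of a thin wedge, with $0<a\ll1$. At $y=(s,0)$, $0<s\le1/2$, the gradient has norm $2/s$, and the largest eigenvalue of the Hessian is $2/(as)^2$. These two numbers guarantee a decrease of only about $a^2$ per gradient step, however large the gradient is.

In exchange, the tangent line of the level set at $y$ is far from the point $u=(1,0)$, around which the wedge contains a ball of radius $\delta=a/2$. Its distance is $d=1-s$, so the guaranteed decrease is of order $\delta^2/d^2$.

Lemma \ref{lem:curv} shows that this relation is general. Either $d<\beta$ and step (c) decreases $F_t$ by about $\delta^2/\beta^2$, or $d\ge\beta$ and step (b) decreases $|v_k-u|^2$ by $\beta^2$. If $F_t$ has to decrease by $O(\nu)$ and $|v_0-u|\le D$, there are
\[
O\Big(\frac{\nu\beta^2}{\delta^2}+\frac{D^2}{\beta^2}\Big)
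\]
iterations. The best $\beta$ gives $\sqrt\nu D/\delta$. Because the gradient is normalized, its size never enters the count.

\section{Global complexity}\label{sec:upper}

\subsection{The cost of one centering stage}

\begin{lemma}\label{lem:center}
Let $F=F_t$ and $\tau=D/\delta\ge1$. Suppose that some point $u$ satisfies
\begin{equation}\label{eq:hyp}
B(u,\delta)\subset\Omega,\quad|v_0-u|\le D,\quad t(\ip cu-f^\star)\le\nu,\quad F(x_0)\le F(u)+23\nu .
\end{equation}
Then Algorithm 1 returns a point $x$ with $F(x)\le F(u)+5\nu$. If $F(x_0)-\min F\le\Lambda\nu$ with $\Lambda\ge1$, it makes $O(\Lambda\,T(\nu,\tau))$ oracle calls.
\end{lemma}
\begin{proof}
A point with $g_k=0$ is a minimizer, so suppose for a contradiction that $F(x_N)>F(u)+5\nu$. Since $F(y_k)\ge F(x_{k+1})\ge F(x_N)$, convexity gives
\[
m_k:=\ip{g_k}{y_k-u}>5\nu\qquad\text{for all }k.
\]
Put $d_k=m_k/|g_k|$.

We first show that $d_k\ge\delta/2$. Since $u-\delta c\in\Omega$, we have $t\delta\le t(\ip cu-f^\star)\le\nu$. With (S4), this gives $F\le F(u)+\nu\log2+\nu/2<F(y_k)$ on $B(u,\delta/2)$. Thus $\ip{g_k}{y_k-z}>0$ for $z=u+\delta g_k/(2|g_k|)$, as required.

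Next, $\ip{\nabla\Phi(y_k)}{y_k-u}=m_k+t\ip c{u-y_k}\le m_k+\nu$. Lemma \ref{lem:curv} yields
\begin{equation}\label{eq:margin}
\delta\|h\|_{y_k}\le2m_k|h|\qquad\text{for all }h.
\end{equation}
Call iteration $k$ \emph{shallow} if $d_k<\beta$. In this case, the step $h=-\gamma g_k/|g_k|^2$ satisfies
\[
\|h\|_{y_k}^2\le\frac{4\gamma^2d_k^2}{\delta^2}\le\frac\gamma2\le\frac14 .
\]
By (S2) and \eqref{eq:ls},
\[
F(x_{k+1})\le F(y_k)-\gamma/2\le F(x_k)-\gamma/4.
\]
The total decrease of $F$ is less than $18\nu$, so the number $N_s$ of shallow iterations is at most $72\nu/\gamma$. If $\tau>\sqrt\nu$, then $\gamma=\sqrt\nu/(2\tau)$ and $N_s\le144\sqrt\nu\,\tau$. If $\tau\le\sqrt\nu$, then $\beta=\delta/2$ and $N_s=0$.

By the second condition in \eqref{eq:ls}, $\ip{g_k}{v_k-u}\ge m_k$. Therefore
\[
|v_{k+1}-u|^2\le|v_k-u|^2-2\beta d_k+\beta^2 .
\]
The squared distance increases by at most $\beta^2$ in a shallow iteration, and decreases by at least $\beta^2$ in any other. Hence
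\[
N\le2N_s+D^2/\beta^2\le292\,\tau\min\{\sqrt\nu,\tau\},
\]
which contradicts the choice of $N$.

To count the calls, let $\Gamma_k$ be the quantity $\Gamma$ in the $k$-th line search. By \eqref{eq:ls}, $\sum_k\Gamma_k\le\Lambda\nu+N\gamma/4$. By Lemma \ref{lem:ls} and concavity of the logarithm, there are
\[
O\Big(N\log\Big(2+\frac{\Lambda\nu}{N\gamma}\Big)\Big)
\]
calls. Since $N\gamma\ge150\min\{\nu,\tau^2\}$, this is $O(\Lambda T(\nu,\tau))$, both for $\tau\ge\sqrt\nu$ and for $\tau<\sqrt\nu$.
\end{proof}

\subsection{An upper bound on the number of oracle calls}

\noindent\textbf{Algorithm 2.} Start from $x=0$.
\begin{itemize}
\item[I.] For $k=\lfloor\log_2(R/r)\rfloor+1,\dots,2,1$, set
\[
x\leftarrow\textsc{Center}(0,x,0,2^{-k}R,r/2).
\]
\item[II.] For $k=0,1,\dots,\lceil\log_2(16/\varepsilon)\rceil$, set $t_k=2^k\nu/R$ and
\[
x\leftarrow\textsc{Center}(t_k,x,0,R,2^{-k-1}r).
\]
\end{itemize}

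\begin{theorem}\label{thm:upper}
Algorithm 2 returns a strictly feasible $\varepsilon$-solution of \eqref{lop} after $O(T(\nu,\rho))$ oracle calls. In particular, $O(\sqrt\nu\,\rho)$ calls suffice. The implied constants are absolute.
\end{theorem}
\begin{proof}
The function $T(\nu,\tau)/\tau$ increases in $\tau$, and $T(\nu,\tau)/\tau^2$ decreases. Thus
\begin{equation}\label{eq:T}
T(\nu,a\tau)\le\max\{a,a^2\}\,T(\nu,\tau)\qquad\text{for }a>0.
\end{equation}

\emph{Phase I.} In stage $k$, we use $u_k=2^{-k}x(0)$. By convexity, $B(u_k,r/2)\subset\Omega$, and clearly $|u_k|\le2^{-k}R$. For the first stage, $|u_k|<r$, so $-u_k\in\Omega$ and (S4) gives $\Phi(0)\le\Phi(u_k)+\nu\log2$. Again by (S4), $\Phi(u_{k+1})\le\Phi(u_k)+\nu\log2$ for $k\ge0$. By induction and Lemma \ref{lem:center}, stage $k$ starts with
\[
\Phi(x)\le\Phi(u_k)+6\nu\le\min\Phi+(k+6)\nu,
\]
and the phase ends with $\Phi(x)\le\min\Phi+6\nu$. Stage $k$ has $\tau=2^{1-k}R/r\ge1$. By \eqref{eq:T}, the phase costs
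\[
O\Big(\sum_{k\ge1}(k+6)2^{1-k}\,T(\nu,R/r)\Big)=O(T(\nu,\rho)).
\]

\emph{Phase II.} Write $F_k=F_{t_k}$. We claim that stage $k$ starts with $F_k(x)\le\min F_k+23\nu$. For $k=0$, this follows from Phase I and $t_0(\ip cx-f^\star)\le2\nu$. Assume the claim for $k$, and put
\[
u_k=\tfrac12x(t_k)+\tfrac12(1-2^{-k})x^\star .
\]
This is a convex combination of $x(t_k)$, $x^\star$ and $0$, with weight $2^{-k-1}$ on $0$. Hence $B(u_k,2^{-k-1}r)\subset\Omega$. By (S3) and $|f^\star|\le R$, we have $t_k(\ip c{u_k}-f^\star)\le\nu$. So \eqref{eq:hyp} holds.

By (S4), $F_k(u_k)\le\nu+\Phi(x(t_k))+\nu\log2\le\min F_k+2\nu$. The stage therefore ends with $F_k(x)\le\min F_k+7\nu$. Let $e=t_k(\ip cx-f^\star)$ for this output. Using (S4) once more,
\[
\min F_k\le F_k\big((x+x^\star)/2\big)\le F_k(x)-e/2+\nu\log2,
\]
so $e\le16\nu$. Since $F_{k+1}\ge F_k$, we obtain $F_{k+1}(x)=F_k(x)+e\le\min F_{k+1}+23\nu$. This proves the claim.

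After stage $k$, the objective error is at most $16R\,2^{-k}$, which is at most $\varepsilon R$ for the last stage. The values $\tau=2^{k+1}R/r$ double from stage to stage and end below $64\rho$. By \eqref{eq:T}, the phase costs $O(T(\nu,\rho))$.
\end{proof}

\begin{remark}
Suppose that $\{x\in\Omega:\ip cx-f^\star\le\eta\}$ has diameter at most $\kappa\eta$ for all $\eta>0$, with $\kappa$ known. Such a $\kappa$ exists for every linear program with a unique solution. In stage $k$ of Phase II, both $u_k$ and the starting point have error at most $32R\,2^{-k}$. We may therefore take $v_0=x$ and $D=32\kappa R\,2^{-k}$. The method then converges linearly, with $O(\sqrt\nu\,(R/r)(1+\kappa\log(2/\varepsilon)))$ calls.
\end{remark}

\section{A matching lower bound}\label{sec:lower}

We prove the lower bound for a stronger oracle. Fix an integer $K\ge1$. In each \emph{round}, the algorithm submits $K$ vectors. It then learns the oracle's answer at \emph{every} point in the span of all vectors submitted so far. One round with $K=1$ contains an ordinary call. One round with $K=2$ determines a Hessian-vector product. Searches within the known span are free.

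\subsection{A self-concordant zero-chain}

For $z=(z_0,\dots,z_N)\in\R^{N+1}$, let $z'=(z_1,\dots,z_N)$ and $E_k=\{z:z_j=0\text{ for }j>k\}$. A function is a \emph{zero-chain} if, for $1\le k\le N$, its gradient at each point of $E_{k-1}$ in its domain lies in $E_k$. Put
\[
s_j(z)=N(1-z_0)+j+N^{3/2}z_j,\qquad\kl(b,s)=b\log(b/s)-b+s .
\]
On the set where $s_1,\dots,s_N>0$, define
\begin{equation}\label{eq:P}
P(z)=\kl\Big(1,\frac{s_1}{N+1}\Big)+\sum_{j=2}^N\kl(s_{j-1}+1,s_j),
\end{equation}
and set $P=+\infty$ elsewhere. A single relative entropy is not self-concordant in its two arguments. The sum is, because each relative change $\dot s_j/s_j$ is controlled by the terms up to the $j$-th.

\begin{lemma}\label{lem:chain}
The function $P$ is nonnegative and convex, and tends to infinity at the boundary of its domain. Moreover:
\begin{itemize}
\item[(i)] $|P'''|\le3(P'')^{3/2}$ along every line.
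\item[(ii)] $P$ is a zero-chain.
\item[(iii)] If $0\le z_0\le1/4$ and $|z'|\le1/(4\sqrt N)$, then $P(z)\le1/2+8N^2|z'|^2$.
\item[(iv)] $P(z^\circ)=0$ for $z^\circ=4(1,N^{-1/2},\dots,N^{-1/2})$.
\item[(v)] If $P(z)<\infty$, then $z_0<2+\sqrt N z_N$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $b_1=1$ and $b_j=s_{j-1}+1$ for $j\ge2$. Each term is nonnegative. Since $b_j\ge1$, the $j$-th term tends to infinity as $s_j\to0$.

Along a line, put $a_j=\dot s_j/s_j$ and $\bar a_j=\dot b_j/b_j$, with $a_0=0$. Then $\bar a_j=(1-1/b_j)a_{j-1}$. Differentiating, the $j$-th term has second derivative
\[
Q_j=b_j(a_j-\bar a_j)^2
\]
and third derivative $-Q_j(\bar a_j+2a_j)$. Thus $P$ is convex. Now write $a_j$ as a convex combination,
\[
a_j=\Big(1-\frac1{b_j}\Big)a_{j-1}+\frac1{b_j}\cdot b_j(a_j-\bar a_j).
\]
Convexity of the square gives $a_j^2\le a_{j-1}^2+Q_j$. Hence $a_j^2\le\sum_iQ_i=P''$, and also $\bar a_j^2\le P''$. This proves (i).

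If $z\in E_{k-1}$, then $s_j=b_j$ for $j>k$, so these terms have zero gradient. The other terms depend only on $z_0,\dots,z_k$. This proves (ii).

In (iii), we have $s_j\ge N/2$ and $s_1/(N+1)\in[1/2,5/4]$. Since $\kl(b,s)\le(b-s)^2/s$,
\[
P(z)\le\frac12+\frac2N\sum_{j=2}^NN^3(z_j-z_{j-1})^2\le\frac12+8N^2|z'|^2 .
\]
Finally, $s_j(z^\circ)=N+j$ gives (iv), and (v) is the inequality $s_N>0$.
\end{proof}

\subsection{Hiding the chain}

For orthonormal vectors $U_1,\dots,U_N\in\R^d$ and $Z=(Z_0,Z')\in\R\times\R^d$, let
\[
JZ=(Z_0,\ip{U_1}{Z'},\dots,\ip{U_N}{Z'}).
\]
The following lemma is proved in Appendix \ref{app:random}. It is needed only for randomized algorithms.

\begin{lemma}\label{lem:random}
Let $\hat P$ be a $C^\infty$ zero-chain on $\R^{N+1}$, and fix $\eta>0$ and $K\ge1$. For each $d\ge2N$, there are random orthonormal vectors $U_1,\dots,U_N$ and a random polynomial $H$ on $\R\times\R^d$ with the following properties.
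\begin{itemize}
\item[(i)] With probability tending to one as $d\to\infty$, the function $H-\hat P\circ J$ and its first three derivatives along unit directions are bounded by $\eta$ on $B(0,10)$.
\item[(ii)] Suppose that in each of $N-1$ rounds an algorithm submits $K$ vectors in $\R^d$ and learns $H$ and $\nabla H$ on $\R\times V$, where $V$ is the span of all vectors submitted so far. If it then outputs $X$ with $|X|\le1$, we have $\E\ip{U_N}X^2\le C/d$. The constant $C$ depends neither on $d$ nor on the algorithm.
\end{itemize}
\end{lemma}

\subsection{A lower bound on the number of rounds}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $\nu\ge12802$, $R/r\ge4$, $0<\varepsilon\le1/200$ and $K\ge1$, and let $n$ be sufficiently large in terms of these parameters. For every randomized algorithm that uses fewer than
\[
c_0\,\rho\min\{\sqrt\nu,\rho\}
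\]
rounds, there is an instance of \eqref{lop} on which it finds an $\varepsilon$-solution with probability less than $1/2$.
\end{theorem}
\begin{proof}
By scaling, assume $R=2$, so that $r\le1/2$. Let
\[
M=\frac{\nu-2}{12800}\ge1,\qquad
N=\Big\lfloor\min\Big\{\frac{\sqrt M\rho}{600},\frac{\rho^2}{400^2}\Big\}\Big\rfloor .
\]
Since $\rho\ge800$, we have $N\ge1$, and $N\ge c_0\rho\min\{\sqrt\nu,\rho\}$ for an absolute $c_0>0$. We show that $N-1$ rounds do not suffice.

\emph{Step 1: a convex body and its barrier.} Choose a smooth nondecreasing function $\chi$ with $\chi(s)=s$ for $s\le M+1$ that is constant on $[M+2,\infty]$. By Lemma \ref{lem:chain}, $\hat P=\chi\circ P$ is a $C^\infty$ zero-chain on $\R^{N+1}$. Apply Lemma \ref{lem:random} with $\eta=1/200$ and $d=n-1$. In Steps 1 and 2, assume that the event in its part (i) occurs. Define
\[
G(Z)=H(Z)+\frac M{64}|Z|^2,\qquad\mathcal C=\{Z\in B(0,10):G(Z)\le M\}.
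\]
We have $G>M$ on the sphere $|Z|=10$, and at all points of the ball with $P(JZ)\ge M+1$. So $\mathcal C$ is a compact subset of the open convex set
\[
\mathcal D=\{Z:|Z|<10,\ P(JZ)<M+1\}.
\]
On $\mathcal D$, along unit directions,
\[
G''\ge(P\circ J)''+\tfrac1{64},\qquad
|G'''|\le3\big((P\circ J)''\big)^{3/2}+\eta\le3(G'')^{3/2}.
\]
In particular, $\mathcal C$ is convex. Step 2 will show that $G<M$ somewhere.

Consider $\ell=-\log(M-G)$ along a line in $\intr\mathcal C$. Put $a=G'/(M-G)$ and $b^2=G''/(M-G)$. Then $\ell'=a$ and $\ell''=a^2+b^2$. Since $M-G\le2M$,
\[
|\ell'''|\le|2a^3+3ab^2|+3\sqrt{2M}\,|b|^3\le(2+3\sqrt{2M})(\ell'')^{3/2}\le8\sqrt M(\ell'')^{3/2}.
\]
Therefore $\Psi=16M\ell$ is a $16M$-self-concordant barrier for $\mathcal C$.

\emph{Step 2: the instance.} The variables are $(\xi,X)\in\R\times\R^d$, and the objective is $\xi$. With $Z=(24\varepsilon/\xi)(1,X)$, let
\begin{align*}
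\Omega&=\{(\xi,X):0<\xi\le2,\ |X|\le1,\ Z\in\mathcal C\},\\
\Phi(\xi,X)&=400\big(\Psi(Z)-32M\log\xi\big)-\log(2-\xi)-\log(1-|X|^2).
\end{align*}
We use \cite[Proposition 5.1.4]{nn}: if $\Psi$ is a $\vartheta$-self-concordant barrier for $\mathcal C$, then $400(\Psi(Y/\xi)-2\vartheta\log\xi)$ is an $800\vartheta$-self-concordant barrier for the closure of the cone $\{(Y,\xi):\xi>0,\ Y/\xi\in\mathcal C\}$. After the affine substitution $Y=24\varepsilon(1,X)$, we see that $\Omega$ is compact and convex, and that $\Phi$ is a barrier for it with parameter $12800M+2=\nu$.

We take $(1,0)$ as the origin of \eqref{lop}. The set $\Omega$ lies within distance $2$ of this point. If $(\xi,X)$ lies within distance $r$ of it, then $z=JZ$ satisfies
\[
0<z_0\le48\varepsilon\le\frac14,\qquad|z'|\le48\varepsilon r=\frac{96}\rho\le\frac1{4\sqrt N}.
\]
Lemma \ref{lem:chain}(iii) gives $P(z)\le1/2+M/4$. Since $|Z|^2\le1/8$, we get $G(Z)<M$. Thus $\Omega$ contains the ball of radius $r$, and the instance is admissible.

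For $\xi=6\varepsilon$ and $X=N^{-1/2}\sum_jU_j$, we have $JZ=z^\circ$ and $|Z|^2=32$. Hence $G(Z)\le\eta+M/2<M$, and the minimum of $\xi$ over $\Omega$ is at most $6\varepsilon$. Every $\varepsilon$-solution therefore has $\xi\le8\varepsilon$, that is, $Z_0\ge3$. Lemma \ref{lem:chain}(v) gives $Z_0<2+\sqrt NZ_0\ip{U_N}X$. It follows that
\begin{equation}\label{eq:overlap}
\ip{U_N}X>\frac1{3\sqrt N}\qquad\text{for every $\varepsilon$-solution.}
\end{equation}

\emph{Step 3: simulation.} The oracle's answer at $(\xi,X)$ is computed from $H$ and $\nabla H$ at $Z\in\R\times\operatorname{span}\{X\}$. The same formulas define answers even when the event in Lemma \ref{lem:random}(i) fails. So an algorithm with $N-1$ rounds yields an algorithm as in Lemma \ref{lem:random}(ii), once any output with $|X|>1$ is replaced by $0$. By Markov's inequality, its output satisfies \eqref{eq:overlap} with probability at most $9NC/d$. For large $d$, its average success probability over the admissible instances is less than $1/2$. The same then holds for some instance.
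\end{proof}

\begin{corollary}
Let $R/r\ge4$, $\varepsilon\le1/200$ and $12802\le\nu\le\rho^2$. In all sufficiently high dimensions, the deterministic and randomized oracle complexities of \eqref{lop} are both
\[
\Theta\Big(\frac{\sqrt\nu\,R}{r\varepsilon}\Big).
\]
\end{corollary}

\begin{remark}
Each iteration of Algorithm 1 adds only $g_k$ to the span. Algorithm 2 therefore uses $O(\rho\min\{\sqrt\nu,\rho\})$ rounds. Measured in rounds, the bounds match for $\nu>\rho^2$ as well.
\end{remark}

\begin{remark}
For deterministic algorithms, dimension $n=(K+1)N+1$ suffices. Take $H=\hat P\circ J$, and choose $U_k$ during round $k$, orthogonal to $U_1,\dots,U_{k-1}$ and to all vectors submitted so far. The output counts as round $N$. By the zero-chain property, later choices do not change earlier answers, and $\ip{U_N}X=0$.
\end{remark}

\section{Application to semidefinite programming}\label{sec:sdp}

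Let $S(x)=S_0+A(x)$, where $S_0\succ0$ and $A$ is a linear map into the symmetric $\nu\times\nu$ matrices. In this section,
\[
\Omega=\{x:S(x)\succeq0\},\qquad\Phi(x)=-\log\det S(x).
\]
Diagonal matrices give linear programming. A congruence changes $\Phi$ only by a constant, so in the analysis we assume $S_0=I$. The inclusion $B(0,r)\subset\Omega$ then gives $\|A(h)\|\le|h|/r$ in the spectral norm.

The factor $\sqrt\nu$ reflects the influence of constraints that are far from active. For this barrier, their influence can be cancelled by a finite difference along the ray through $x$. Combining inverses to imitate a rapidly decaying matrix function is a known idea; see Sachdeva and Vishnoi \cite{sv}.

\subsection{A finite difference of the barrier}

Let $q=\lceil\log_{5/2}(120\nu)\rceil$. For $\alpha\in(0,1]$, put $\mu=\alpha/(4q)$ and
\begin{gather*}
\psi(s)=-\sum_{j=0}^q(-1)^j\binom qj\log(s+j\mu),\\
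G_\alpha(x)=\frac{\ip cx-f^\star}{\alpha R}+\frac{\tr\psi(S(x))}{\nu\,\psi(\alpha)}.
\end{gather*}
Since $S(x)+j\mu I=(1+j\mu)S(x/(1+j\mu))$,
\begin{equation}\label{eq:fd}
\nabla\tr\psi(S(x))=\sum_{j=0}^q\binom qj\frac{(-1)^j}{1+j\mu}\,\nabla\Phi\Big(\frac x{1+j\mu}\Big).
\end{equation}
So $\nabla G_\alpha(x)$ costs $q+1$ oracle calls, all at strictly feasible points.

\begin{lemma}\label{lem:sdp}
The function $G_\alpha$ is nonnegative and convex on $\intr\Omega$, tends to infinity at the boundary, and has minimum at most $2$. On the set $\{G_\alpha\le30\}$,
\[
S(x)\succeq\frac\alpha4I,\qquad\nabla^2G_\alpha(x)\preceq LI,\qquad\text{where }L=\frac{480\,q(q+1)}{\alpha^2r^2}.
\]
\end{lemma}
\begin{proof}
By partial fractions,
\[
-\psi'(s)=\frac{q!\,\mu^q}{\prod_{j=0}^q(s+j\mu)} .
\]
Also $\psi(0^+)=\infty$ and $\psi(\infty)=0$. Hence $\psi$ is completely monotone. In particular, it is positive, decreasing and convex, and $\psi''$ is convex. This gives the first three assertions. At $u=(1-\alpha)x^\star$, we have $S(u)\succeq\alpha I$, so $G_\alpha(u)\le2$.

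For $s\ge\alpha/4=q\mu$ and $j\le q$, we have $4s+j\mu\ge\frac52(s+j\mu)$. Integrating the formula for $-\psi'$ gives
\[
\psi(\alpha)\le4(2/5)^{q+1}\psi(\alpha/4)\le\frac{\psi(\alpha/4)}{30\nu}.
\]
If $G_\alpha(x)\le30$, each eigenvalue $s_i$ of $S(x)$ has $\psi(s_i)\le30\nu\psi(\alpha)\le\psi(\alpha/4)$. Thus $s_i\ge\alpha/4$.

The formula for $-\psi'$ also shows that $\psi''(s)\le(q+1)|\psi'(s)|/s$, and that $|\psi'(as)|\ge a^{-q-1}|\psi'(s)|$ for $a\ge1$. Integrating the second inequality gives $\psi(s)\ge s|\psi'(s)|/q$. Hence $\psi''(s)\le q(q+1)\psi(s)/s^2$.

Write $W=A(h)$ in an eigenbasis of $S(x)$. By the Daleckii--Krein formula and convexity of $\psi''$, the second derivative of $\tr\psi(S(x))$ along $h$ is
\[
\sum_{i,j}W_{ij}^2\,\frac{\psi'(s_i)-\psi'(s_j)}{s_i-s_j}
\le\sum_{i,j}W_{ij}^2\,\frac{\psi''(s_i)+\psi''(s_j)}2
\le\|W\|^2\sum_i\psi''(s_i),
\]
where the quotient means $\psi''(s_i)$ if $s_i=s_j$. On $\{G_\alpha\le30\}$, the right-hand side is at most $L\nu\psi(\alpha)|h|^2$.
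\end{proof}

\subsection{The complexity of the accelerated method}

\begin{theorem}\label{thm:sdp}
For the log-determinant barrier, an $\varepsilon$-solution can be found with $O(\rho\log^2(2\nu))$ evaluations of $\nabla\Phi$, all at strictly feasible points.
\end{theorem}
\begin{proof}
Fix $\alpha$, write $G=G_\alpha$, and suppose that $G(x_0)\le13$. Run Nesterov's method from $y_0=x_0$:
\[
x_{k+1}=y_k-\frac1L\nabla G(y_k),\qquad y_{k+1}=x_{k+1}+\frac{k}{k+3}(x_{k+1}-x_k).
\]
We show that the iterates stay in the compact convex set $\mathcal S=\{G\le30\}$.

Starting from any $y\in\mathcal S$, the function $G$ decreases along the gradient step for as long as the segment remains in $\mathcal S$. So the whole segment remains in $\mathcal S$. Its endpoint $y^+=y-\nabla G(y)/L$ satisfies $G(y^+)\le G(y)-|\nabla G(y)|^2/(2L)$. This has two consequences. First, $|\nabla G(y)|^2\le2LG(y)$, because $G\ge0$. Second, by convexity,
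\begin{equation}\label{eq:prox}
G(y^+)+\tfrac L2|y^+-z|^2\le G(z)+\tfrac L2|y-z|^2\qquad\text{for all }z\in\intr\Omega .
\end{equation}

Suppose that $G(x_k)+\frac L2|y_k-x_k|^2\le13$, as is true for $k=0$. For as long as the segment from $x_k$ to $y_k$ remains in $\mathcal S$, the values of $G$ on it are at most
\[
\Big(\sqrt{G(x_k)}+\sqrt{L/2}\,|y_k-x_k|\Big)^2\le26 .
\]
Hence $y_k\in\mathcal S$. Now \eqref{eq:prox} with $z=x_k$, together with $|y_{k+1}-x_{k+1}|\le|x_{k+1}-x_k|$, gives the supposition for $k+1$.

Thus \eqref{eq:prox} holds at every $y_k$. This inequality is all that the standard analysis of the method uses (see, e.g., \cite{su}), and it gives
\[
G(x_k)\le\min G+\frac{2L(2R)^2}{(k+1)^2}.
\]
After $O(qR/(\alpha r))$ iterations, we have a point $x$ with $G_\alpha(x)\le3$. It satisfies $\ip cx-f^\star\le3\alpha R$ and $S(x)\succeq(\alpha/4)I$, so $G_{\alpha/4}(x)\le12+1=13$.

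Since $G_1(0)\le2$, we can start at $x=0$ and run the stages $\alpha=1,1/4,1/16,\dots$ until $3\alpha\le\varepsilon$. There are $O(q\rho)$ iterations in total, each with $q+1$ calls by \eqref{eq:fd}.
\end{proof}

\begin{remark}
The logarithmic factor is larger than in \cite{smoothing,renegar2}, but no eigenvalues are computed. The method uses the same two ingredients as accelerated GDAM, namely momentum and inverses of feasible slack matrices.
\end{remark}

\section{Discussion}\label{sec:discussion}

For general barriers in high dimension, replacing Newton steps by gradients has a definite price. The factor $\sqrt\nu$ of the classical theory remains, and the logarithm in the Newton bound becomes the aspect ratio $\rho$. A method built from normalized gradients, fixed-length steps and a line search is optimal. For linear and semidefinite programs, the dependence on the number of constraints or the matrix size can be made polylogarithmic. This is consistent with the slowly growing iteration counts reported in \cite{gdam}.

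The results have some limits. The upper bounds assume exact arithmetic, a linear objective and known values of $\nu$, $r$ and $R$, and we have not optimized the constants. For $\nu>\rho^2$, a factor $\log(1+\sqrt\nu/\rho)$ separates the two bounds on ordinary oracle calls. Finally, the lower bound applies to GDAM with any stepsize or momentum rule, but the upper bounds are for the methods given here. Whether GDAM with a fixed $\zeta$ attains them remains open.

\appendix

\section{Implementation of the line search}\label{app:ls}

We prove Lemma \ref{lem:ls}. Let $\phi(\theta)=F_t(x+\theta(v-x))$ for $\theta\ge0$, and set $\phi'=+\infty$ beyond the domain. If $\phi'(0)\ge0$, return $x$. If $\phi'(1)\le0$, return $v$. Otherwise, $\phi$ has a unique minimizer $\theta^*\in(0,1)$, and one call decides whether a given $\theta$ is less than $\theta^*$.

\subsection{Estimating the local scale}

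Let $\lambda=\|v-x\|_x$. Lemma \ref{lem:curv} for the ball $B(0,r)$ gives the computable bound
\[
\lambda\le\bar\lambda:=\big(4\nu+\ip{\nabla\Phi(x)}x\big)|v-x|/r .
\]
Put $\theta_0=1/(2\bar\lambda)$ and $\hat\lambda^2=(\phi'(\theta_0)-\phi'(0))/\theta_0$. By (S1) and (S2), $\frac23\lambda^2\le\hat\lambda^2\le2\lambda^2$. Therefore $\theta_1=\sqrt\gamma/(4\hat\lambda)$ satisfies
\[
\sqrt\gamma/6\le\theta_1\lambda\le\sqrt\gamma/3 .
\]

\subsection{Bracketing and bisection}

Find the least integer $i\ge0$ with $2^i\theta_1\ge\theta^*$, by doubling and then bisecting the \emph{exponent}. This takes $O(\log(2+i))$ calls. Starting from $[a,b]=[0,\min\{1,2^i\theta_1\}]$, bisect while keeping $a<\theta^*\le b$. Stop when $(b-a)\phi'(b)\le\gamma/4$, and return the point with parameter $b$. Since $\phi'(b)\ge0$ and $\phi(b)-\phi(\theta^*)\le(b-\theta^*)\phi'(b)$, this point satisfies \eqref{eq:ls}.

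If $i=0$, then $b\lambda\le\sqrt\gamma/3$. By (S2), $b\phi'(b)\le(b\lambda)^2/(1-b\lambda)\le\gamma/6$, and no bisection is needed.

Suppose that $i\ge1$. For $\theta\in[\theta_1,\theta^*]$, (S1) gives $\theta\sqrt{\phi''(\theta)}\ge\sqrt\gamma/7$. Thus
\[
\Gamma=\int_0^{\theta^*}\theta\phi''(\theta)\,d\theta\ge\frac\gamma{49}\log\frac{\theta^*}{\theta_1}\ge\frac{\gamma\log2}{49}(i-1),
\]
so $i=O(1+\Gamma/\gamma)$. Next, let $\ell=\theta^*\sqrt{\phi''(\theta^*)}$. Applying (S1) at the minimizer gives $\Gamma\ge\ell-\log(1+\ell)\ge\min\{\ell,\ell^2\}/4$. Hence $\ell/\sqrt\gamma=O(1+\Gamma/\gamma)$.

After $j$ bisections, $(b-a)\sqrt{\phi''(\theta^*)}\le\ell_j:=2^{1-j}\ell$. Once $\ell_j\le\sqrt\gamma/3$, applying (S2) at the minimizer gives $(b-a)\phi'(b)\le\ell_j^2/(1-\ell_j)\le\gamma/6$. The total number of calls is therefore $O(\log(2+\Gamma/\gamma))$. \qed

\section{Derivation of the random embedding}\label{app:random}

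We prove Lemma \ref{lem:random}. Constants $C$ may depend on $\hat P,\eta,N$ and $K$, but not on $d$ or on the algorithm.

\subsection{A polynomial chain with noise}

Let $\pi_k$ be the orthogonal projection onto $E_k$. A function is a zero-chain exactly when its $j$-th partial derivative vanishes on $E_{j-2}$ for every $j\ge2$. Choose a polynomial $p_0$ close to $\hat P$ in $C^4(B(0,10))$, and put
\[
p(z)=p_0(z)-\sum_{j=2}^Nz_j\,(\partial_jp_0)(\pi_{j-2}z).
\]
Differentiation shows that $\partial_jp=0$ on $E_{j-2}$. Since $(\partial_j\hat P)\circ\pi_{j-2}=0$, the correction is small in $C^3$. So we may assume that $p$ is a zero-chain within $\eta/2$ of $\hat P$ in $C^3(B(0,10))$.

Write $p(z)=\mathsf S[(1,z),\dots,(1,z)]$ with a symmetric tensor $\mathsf S$ of order $m\ge2$. By homogeneity and polarization, the zero-chain property gives
\begin{equation}\label{eq:tensor}
\mathsf S[h_1,\dots,h_{m-1},e_j]=0\qquad\text{for }h_1,\dots,h_{m-1}\in\R\times E_{k-1}\text{ and }j>k,
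\end{equation}
where $e_j$ is the unit vector of the coordinate $z_j$.

Let $U=(U_1,\dots,U_N)$ be a uniformly random orthonormal frame. Define the contractions $J_k(a,Z)=(a,\pi_kJZ)$ on $\R^2\times\R^d$, and the tensors $\mathsf S_k=\mathsf S[J_k\,\cdot,\dots,J_k\,\cdot]$. Note that $\mathsf S_k$ depends only on $U_1,\dots,U_k$. Let $\mathsf G$ be a tensor of order $m$ with independent standard Gaussian entries, independent of $U$. Set
\[
\mathsf T=\mathsf S_N+\sigma\mathsf G,\qquad\sigma=\sigma_0/\sqrt d,\qquad H(Z)=\mathsf T[(1,Z),\dots,(1,Z)].
\]
By the usual net argument, the supremum of $|\mathsf G[h_1,\dots,h_m]|$ over unit vectors is at most $C\sqrt d$ with probability tending to one. A sufficiently small $\sigma_0>0$, independent of $d$, gives (i).

\subsection{Comparison with an ideal experiment}

Condition on the algorithm's random seed, and treat its output as a submission in round $N$. Let $V_k$ be the span after $k$ submissions. Let $\Pi_k$ be the orthogonal projection onto the span of the elementary tensors with at least $m-1$ factors in $\R^2\times V_k$, and set $\Pi_0=0$. The answers in round $k$ are functions of $\Pi_k\mathsf T$. We may thus suppose that the algorithm observes
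\[
Y_k=(\Pi_k-\Pi_{k-1})\mathsf T .
\]
The projection $\Pi_k$ is determined by $Y_1,\dots,Y_{k-1}$. By induction, given $U$ and these observations, $(I-\Pi_{k-1})\mathsf G$ is standard Gaussian on its range. Hence $Y_k$ is conditionally Gaussian, with mean $(\Pi_k-\Pi_{k-1})\mathsf S_N$ and covariance $\sigma^2(\Pi_k-\Pi_{k-1})$.

Call this law $\mathbb P$. Let $\mathbb Q$ be the law obtained by replacing $\mathsf S_N$ with $\mathsf S_k$ in the mean of $Y_k$, for every $k$. Put
\[
\omega_k=d\,\max_{j\ge k}|\operatorname{proj}_{V_k}U_j|^2 .
\]
We need two estimates.

First, under $\mathbb Q$, condition on $U_1,\dots,U_{k-1}$ and $Y_1,\dots,Y_{k-1}$. Then $V_k$ is fixed, and each $U_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. A standard Gaussian vector $g$ in that subspace has the law of $U_j$ times an independent radius. Jensen's inequality in the radius gives
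\[
\E_{\mathbb Q}\exp\big(d|\operatorname{proj}_{V_k}U_j|^2/8\big)\le\E\exp\big(|\operatorname{proj}_{V_k}g|^2/4\big)\le2^{KN/2}.
\]
Therefore
\begin{equation}\label{eq:mgf}
\E_{\mathbb Q}\,e^{\omega_k/8}\le N2^{KN/2}.
\end{equation}

Second, in the Frobenius norm,
\begin{equation}\label{eq:shift}
\|\Pi_k(\mathsf S_N-\mathsf S_k)\|^2\le C\omega_k/d .
\end{equation}
By symmetry, the left side is at most $m$ times the sum of $|(\mathsf S_N-\mathsf S_k)[h_1,\dots,h_{m-1},\cdot\,]|^2$, where the $h_i$ range over an orthonormal basis of $\R^2\times V_k$. The sum has at most $(KN+2)^{m-1}$ terms. Both $J_Nh_i$ and $J_kh_i$ are within $(N\omega_k/d)^{1/2}$ of $J_{k-1}h_i\in\R\times E_{k-1}$. Replacing them by $J_{k-1}h_i$ changes each linear form by at most $C(\omega_k/d)^{1/2}$. After this replacement, the two forms coincide by \eqref{eq:tensor}. This proves \eqref{eq:shift}.

Let $\mathcal K_k$ be the Kullback--Leibler divergence of the law of $(U,Y_1,\dots,Y_k)$ under $\mathbb P$ from its law under $\mathbb Q$. Then $\mathcal K_0=0$. The chain rule and \eqref{eq:shift} give
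\[
\mathcal K_k\le\mathcal K_{k-1}+\frac{C}{2\sigma_0^2}\,\E_{\mathbb P}\,\omega_k .
\]
Since $\omega_k$ is a function of $(U,Y_1,\dots,Y_{k-1})$, the Donsker--Varadhan inequality and \eqref{eq:mgf} give
\[
\tfrac18\,\E_{\mathbb P}\,\omega_k\le\mathcal K_{k-1}+\log\big(N2^{KN/2}\big).
\]
By induction on $k$, we obtain $\E_{\mathbb P}\,\omega_N\le C$. The output lies in $V_N$ and has norm at most one, so $\ip{U_N}X^2\le\omega_N/d$. This proves (ii). \qed

\end{document}
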